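\documentclass[11pt]{article}
\usepackage{indentfirst}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\sw}{\sigma_{\mathrm w}}
\newcommand{\sbt}{\sigma_{\mathrm b}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{The Stochastic Stratified Average Gradient Method:\\ A Corrected Convergence Theorem and Its Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
SSAG (Stochastic Stratified Average Gradient) is a variant of SAG (Stochastic Average Gradient) that stores one gradient for each of $C$ classes. The main theorem of Chen, Chen, Chai, Bian and Li asserts that, with step size $\frac1{2CL}$, its mean square error is $\mathcal O((1-\frac{\mu}{8CL})^k)$. We show that this is false as printed: sampling inside the classes leaves an error that does not decay. We then prove the corrected theorem, with the same step size and rate, for every batch size. It gives the printed inequality on every data set that meets our assumptions and on which that inequality is true. It also contains, with smaller constants, the theorem of Le Roux, Schmidt and Bach on which the original argument is modelled. The proof takes about a page and uses no matrices. It rests on the fact that an extrapolation of the iterate takes unbiased steps. The same fact gives the rate of SAG at step size $\frac1{16L}$, whose published proof is computer-aided.

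\medskip\noindent\textbf{Key words}: Stochastic Average Gradient, Stratified Sampling, Convergence Rate, Lyapunov Function, Momentum
\end{abstract}

\section{Introduction}\label{sec:1}

Training a model on a large data set usually means minimizing an average of many losses. SGD (Stochastic Gradient Descent) does this with cheap iterations, but at a constant step size the gradient variance keeps it away from the minimizer. SAG \cite{LSB} removes this variance by remembering one gradient per sample. To save memory, Chen et al.\ \cite{Chen} proposed SSAG, which remembers one mini-batch gradient per class.

Their main result \cite[Theorem 2]{Chen} concerns $L$-smooth, $\mu$-strongly convex problems and the step size $h=\frac1{2CL}$. It asserts that, for $k>1$,
\begin{equation}\label{eq:claim}
\begin{split}
E\|W^{k+1}-W^*\|^2\le\Big(1-\frac{\mu}{8CL}\Big)^k
\Big(&\frac{9(1-f)}{4n}\sum_c\sigma_c^2(W^*)\\
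&+3\|W^0-W^*\|^2\Big).
\end{split}
\end{equation}
Here $n$ is the batch size, $f$ is the sampling ratio, and $\sigma_c^2(W^*)$ is the gradient variance in class $c$ at the minimizer $W^*$. The argument follows the matrix computation for SAG in \cite{LSB}. Proofs for SAG have a reputation for difficulty, which is usually blamed on the bias of its update direction \cite{Driggs,Zhu}.

Inequality \eqref{eq:claim} cannot be proved as it stands, because it fails whenever its variance term is nonzero. The step size and the rate are nevertheless right. They have a short explanation, since a change of variable removes the bias.

This paper makes three contributions.
\begin{itemize}
\item We determine exactly when \eqref{eq:claim} holds (Theorem \ref{th:1} and Corollary \ref{cor:1}).
\item We give a short, self-contained proof of the corrected bound (Theorem \ref{th:2}). This is the main result.
\item With one more page we recover the large-step rate of SAG \cite{SLB} and find the worst-case limiting error of SSAG up to an absolute constant (Theorem \ref{th:3}). The main result does not depend on this.
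\end{itemize}

Section \ref{sec:2} recalls the algorithm and Section \ref{sec:3} reviews earlier proofs. Sections \ref{sec:4} and \ref{sec:5} state the lower and upper bounds. Section \ref{sec:6} compares the proofs and treats larger steps, and Section \ref{sec:7} concludes. The three theorems are proved in the Appendix.

\section{SSAG algorithm}\label{sec:2}

The $N$ training samples, with losses $J_i:\mathbb R^p\to\mathbb R$, are divided into $C\ge2$ classes. For a set $B$ of samples let $J_B=\frac1{|B|}\sum_{i\in B}J_i$, and let $F_c$ be the mean loss of class $c$. The single ratio $f$ in \eqref{eq:claim} corresponds to classes of equal size $M=N/C$, with $f=n/M$. The objective is then
\begin{equation}\label{eq:J}
J(W)=\frac1N\sum_{i=1}^NJ_i(W)=\frac1C\sum_{c=1}^CF_c(W).
\end{equation}

SSAG starts from a point $W^0$ and a table $\bar G^0_1=\dots=\bar G^0_C=0$. At iteration $k$, independently of the past, it draws a uniform class $j$ and a uniform subset $B$ of $n$ samples of that class. It then sets
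\begin{equation}\label{eq:ssag}
\bar G^{k+1}_c=\begin{cases}\nabla J_B(W^k)&c=j,\\ \bar G^k_c&c\ne j,\end{cases}
\qquad
W^{k+1}=W^k-\frac hC\sum_{c=1}^C\bar G^{k+1}_c .
\end{equation}
When $f=1$ this is SAG applied to $F_1,\dots,F_C$.

The bounds involve the variance between classes and the variance within classes, both taken at the minimizer:
\begin{equation}\label{eq:var}
\sbt^2=\frac1C\sum_c\|\nabla F_c(W^*)\|^2,\qquad
\sw^2=E\|\nabla J_B(W^*)-\nabla F_j(W^*)\|^2 .
\end{equation}
The usual formula for sampling without replacement gives $\sw^2=\frac{1-f}{nC}\sum_c\sigma_c^2(W^*)$, where $\sigma_c^2$ has divisor $M-1$. So the variance term in \eqref{eq:claim} equals $\frac94C\sw^2$.

Our bounds use only the definition \eqref{eq:var} and the last expression in \eqref{eq:J}. They therefore also hold for sampling with replacement, and for unequal classes if $J$ is taken to be $\frac1C\sum_cF_c$.

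\section{Related Work}\label{sec:3}

Throughout this section $C$ is the number of stored gradients.

\subsection{SAG (Stochastic Average Gradient)}

The closest earlier result is due to Le Roux, Schmidt and Bach \cite[Proposition 1]{LSB}. For convex $L$-smooth $F_c$ with $\mu$-strongly convex mean, and $h=\frac1{2CL}$, they prove that SAG satisfies
\begin{equation}\label{eq:lsb}
E\|W^k-W^*\|^2\le\Big(1-\frac\mu{8CL}\Big)^k\Big(3\|W^0-W^*\|^2+\frac{9\sbt^2}{4L^2}\Big).
\end{equation}
Their Lyapunov function is a quadratic form in the iterate and the table, and \cite{Chen} uses the same form. In \cite{SLB} the same three authors obtain the rate $1-\min\{\frac\mu{16L},\frac1{8C}\}$ at $h=\frac1{16L}$, checking the positivity of certain polynomials by computer.

\subsection{Later analyses of SAG}

Zhu, Heath and Mitra \cite{Zhu} recently gave a short analysis that treats SAG as a delayed gradient method. It combines a concentration bound for the delays, a Lyapunov function over a window of past steps, and a burn-in estimate. For horizon $K$ and failure probability $\gamma$, it gives the rate $1-\frac\mu{64\tau L}$ at step size $\frac1{16\tau L}$, where $\tau=\lceil\frac{8C}3\log\frac{CK}\gamma\rceil$. It does not need convex components, but it does not reach the step size or the rate in \eqref{eq:lsb}.

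Driggs, Liang and Sch\"onlieb \cite{Driggs} obtain the complexity $\mathcal O(\frac{CL}\mu\log\frac1\varepsilon)$ from a general framework that bounds the bias and the mean square error separately. Morin and Giselsson \cite{Morin} prove almost sure convergence for $h<\frac1{2L}$ by matrix methods. A workshop note of Glasmachers \cite{Glas} also offers a simplified analysis of SAG with small steps. We have seen only its opening and make no detailed comparison.

\subsection{SAGA}

SAGA \cite{SAGA} keeps the same table but moves along the unbiased direction
\[
\nabla F_j(W^k)-\bar G^k_j+\frac1C\sum_c\bar G^k_c .
\]
Hofmann et al.\ \cite{Hofmann} analyse it by adding the squared errors of the table to the squared distance from $W^*$. Our Lyapunov function has this shape. They also obtain convergence up to an error floor when several samples share a stored gradient.

\subsection{Heavy-ball momentum}

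A standard device for the heavy-ball method is to follow an extrapolated point that takes plain gradient steps. See Ghadimi, Feyzmahdavian and Johansson \cite{Ghadimi}, and Sebbouh, Gower and Defazio \cite{Sebbouh}. We borrow this device. It applies because SAG is exactly the heavy-ball method with momentum $1-\frac1C$, driven by the SAGA direction.

\section{General lower bound for SSAG}\label{sec:4}

All results are stated under two assumptions.
\begin{itemize}
\item $A1)$ Each $J_i$ is convex and has an $L$-Lipschitz gradient.
\item $A2)$ $J$ is $\mu$-strongly convex with $\mu>0$, that is,
\[
J(W)\ge J(W')+\ip{\nabla J(W')}{W-W'}+\tfrac\mu2\|W-W'\|^2 .
\]
\end{itemize}
They imply $\mu\le L$. The one result our proofs quote is co-coercivity \cite[Theorem 2.1.5]{Nesterov}: a convex function $\varphi$ with $L$-Lipschitz gradient satisfies
\begin{equation}\label{eq:coco}
\|\nabla\varphi(W)-\nabla\varphi(W')\|^2\le L\ip{\nabla\varphi(W)-\nabla\varphi(W')}{W-W'}.
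\end{equation}

In \cite{Chen} the Lipschitz condition is displayed for $J$ only, but the proof applies \eqref{eq:coco} to every sample, which amounts to $A1)$. A condition on $J$ alone is not enough. Take $C=2$ and $n=1$, and give each class one loss $\frac M2w^2$ and $M-1$ zero losses. Then $J=\frac12w^2$, so the step size would be $h=\frac14$. With probability $(2M)^{-3}$ the first three draws all pick the nonzero loss of class $1$. Hence $E|W^3|^2\ge(2M)^{-3}(1-M/8)^6|W^0|^2$, which is unbounded in $M$.

Even under $A1)$, either kind of variance breaks \eqref{eq:claim}.

\begin{theorem}\label{th:1}
Assume $A1)$ and $A2)$, and let $h=\frac1{2CL}$.
\begin{itemize}
\item[(a)] For every $W^0$,
\[
\limsup_{k\to\infty}E\|W^k-W^*\|^2\ge\frac{\sw^2}{(2C^2+1)^2L^2}.
\]
Thus, if $\sw>0$, neither \eqref{eq:claim} nor any other bound tending to zero can hold.
\item[(b)] If $\sw=0<\sbt$ and $W^0=W^*$, then \eqref{eq:claim} fails for $k=2$ or $k=3$.
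\end{itemize}
\end{theorem}

For a concrete case, take two classes, each with the two losses $\frac12(w-1)^2$ and $\frac12(w+1)^2$. Let $n=1$ and $W^0=0$. Here $L=\mu=\sw=1$. The right side of \eqref{eq:claim} is $\frac92(\frac{15}{16})^k$, while the left side has upper limit at least $\frac1{81}$.

The gap in \cite{Chen} lies in the use of its Lemma 1. That lemma comes from \cite{LSB}, where entry $c$ of the table is always refreshed by the gradient of one fixed function. In SSAG the batch is drawn anew each time, so the entry keeps fluctuating even at $W^*$.

\section{Convergence and Complexity Analysis of SSAG}\label{sec:5}

By Theorem \ref{th:1}, a correct bound must involve $\sbt$ and must have a term in $\sw$ that does not decay. These two changes suffice.

\subsection{Convergence of SSAG}

\begin{theorem}\label{th:2}
Assume $A1)$ and $A2)$, and let $h=\frac1{2CL}$. For every batch size and every $k\ge0$,
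\[
E\|W^k-W^*\|^2\le\Big(1-\frac\mu{8CL}\Big)^k\Big(\frac53\|W^0-W^*\|^2+\frac{5\sbt^2}{8L^2}\Big)+\frac{50\,\sw^2}{\mu L}.
\]
\end{theorem}

The rate depends on $C$ but not on $N$ or $n$, as \cite{Chen} asserts. The batch size determines the accuracy that can be reached.

If each table entry is refreshed by one fixed function, as the argument of \cite{Chen} presumes, then $\sw=0$. Theorem \ref{th:2} then gives \eqref{eq:lsb}, with the constants $3$ and $\frac94$ lowered to $\frac53$ and $\frac58$. It also settles the status of the printed inequality.

\begin{corollary}\label{cor:1}
Under the hypotheses of Theorem \ref{th:2}, inequality \eqref{eq:claim} holds for all $W^0$ and all $k>1$ if and only if $\sw=\sbt=0$.
\end{corollary}
\begin{proof}
Theorem \ref{th:1} gives necessity. Theorem \ref{th:2}, applied at $k+1$, gives sufficiency.
\end{proof}

\subsection{Complexity of SSAG}

\begin{corollary}
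Under the hypotheses of Theorem \ref{th:2}, let $\varepsilon>0$ and $K_0=\frac53\|W^0-W^*\|^2+\frac{5\sbt^2}{8L^2}$. Suppose that $f=1$ or $n\ge\frac{100}{\varepsilon\mu LC}\sum_c\sigma_c^2(W^*)$. Then $E\|W^k-W^*\|^2\le\varepsilon$ whenever
\[
k\ge\frac{8CL}\mu\ln\frac{2K_0}\varepsilon .
\]
\end{corollary}
\begin{proof}
Since $1-x\le\exp(-x)$, the first term in Theorem \ref{th:2} is at most $\varepsilon/2$. The condition on the batch gives $\sw^2\le\varepsilon\mu L/100$, so the second term is also at most $\varepsilon/2$.
\end{proof}

\section{Further Discussion}\label{sec:6}

The proof of Theorem \ref{th:2} follows the extrapolated error
\[
z^k=W^k+(C-1)(W^k-W^{k-1})-W^*,
\]
which moves along the SAGA direction. Its Lyapunov function is $\|z\|^2+\frac32Ch^2Q$, where $Q$ is the sum of the squared errors of the table.

This function is a relative of the one in \cite{LSB,Chen}. Completing a square shows that their quadratic form equals $\|z\|^2+3Ch^2Q-h^2\|\sum_c\bar G_c\|^2$. Those proofs work in the original coordinates, and they need four things:
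\begin{itemize}
\item a lemma on the expectation of a general block quadratic form;
\item a maximization over the table, by inverting a $Cp\times Cp$ matrix;
\item an estimate of the resulting rational function of the parameters;
\item a Schur complement, to show that the form dominates the error.
\end{itemize}
None of these is needed here. We expand one square and bound its cross term by $2\ip xy\le\|x\|^2+\|y\|^2$.

That bound costs a factor $C$, which the step size $\frac1{2CL}$ can afford. If the cross term is instead telescoped by convexity, as in \cite{Ghadimi}, the loss disappears.

\begin{theorem}\label{th:3}
Assume $A1)$ and $A2)$.
\begin{itemize}
\item[(a)] Let $0<h\le\frac1{16L}$ and $\delta=\min\{h\mu,\frac1{8C}\}$. For every $k\ge0$,
\[
E\|W^k-W^*\|^2\le2(1-\delta)^kK_1+\frac{180h^2\sw^2}\delta,
\]
where $K_1=\|W^0-W^*\|^2+4Ch(J(W^0)-J(W^*))+5Ch^2\sbt^2$.
\item[(b)] Let $h=\frac1{2CL}$. Then
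\[
\limsup_{k\to\infty}E\|W^k-W^*\|^2\le\frac{360\,\sw^2}{C\mu L}.
\]
For the scalar losses $J_i(w)=\frac\mu2(w-b_i)^2$, with the $b_i$ summing to zero in each class, and for any $L\ge\mu$, this upper limit is at least $\frac{\sw^2}{8C\mu L}$.
\end{itemize}
\end{theorem}

For $\sw=0$ and $h=\frac1{16L}$, part (a) has the strongly convex rate of \cite[Theorem 1]{SLB}, stated for the iterates and with a different prefactor. As in \cite{SLB}, the Lyapunov function combines a quadratic form with a value of the objective. In terms of $z$, its decrease can be checked by hand.

\section{Conclusion}\label{sec:7}

With step size $\frac1{2CL}$, SSAG approaches the minimizer at the rate $1-\frac\mu{8CL}$ until it reaches an error floor. The floor vanishes exactly when the sampling variance within the classes vanishes at the minimizer. The rate follows from a sum of two squared errors, once the method is read as momentum applied to an unbiased direction.

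\section*{Appendix}

The notation of A.1 is used in all three proofs. Part B needs nothing else from Part A.

\subsection*{A Proof of Theorem \ref{th:1}}

\subsubsection*{A.1 Preliminary notations}

Fix an iteration $k$, with draw $(j,B)$. We usually omit the index $k$ and write ${}^+$ for the index $k+1$. The symbol $E_k$ denotes expectation given the earlier draws. Put
\[
e=W^k-W^*,\qquad g=\nabla J(W^k),\qquad u_c=\bar G_c^k-\nabla F_c(W^*),\qquad S=\sum_cu_c .
\]
The iteration replaces $u_j$ by $d=\eta+\xi$, where
\[
\eta=\nabla J_B(W^k)-\nabla J_B(W^*),\qquad\xi=\nabla J_B(W^*)-\nabla F_j(W^*).
\]
Uniform sampling gives $E_k\eta=g$, $E_k[\xi\mid j]=0$ and $E_k\|\xi\|^2=\sw^2$. Since $\sum_c\nabla F_c(W^*)=0$, we have $S=\sum_c\bar G^k_c$. Thus $S^0=0$, and \eqref{eq:ssag} reads
\begin{equation}\label{eq:step}
S^+=S-u_j+d,\qquad e^+=e-\frac hCS^+ .
\end{equation}

\subsubsection*{A.2 The main proof}

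\begin{proof}
(a) Let $r_k=(E\|e^k\|^2)^{1/2}$, and assume $\sw>0$. By \eqref{eq:step},
\[
\xi+\eta+\tfrac Che^+=\tfrac Che-S+u_j .
\]
The right side is determined by $j$ and the earlier draws, so its inner product with $\xi$ has mean zero. The Cauchy--Schwarz inequality and $\|\eta\|\le L\|e\|$ give
\[
\sw^2=-E\ip\xi{\eta+\tfrac Che^+}\le\sw\,(Lr_k+2C^2Lr_{k+1}).
\]
Hence $\max\{r_k,r_{k+1}\}\ge\sw/((2C^2+1)L)$ for every $k$.

(b) The right side of \eqref{eq:claim} is zero, so the cases $k=2,3$ would force $W^3=W^4=W^*$ almost surely. Choose $c$ with $\nabla F_c(W^*)\ne0$. With positive probability the first four draws are all from class $c$, and the other table entries are still zero. On this event, $W^3=W^*$ and $\sw=0$ give $W^4=W^*-\frac hC\nabla F_c(W^*)\ne W^*$.
\end{proof}

\subsection*{B Proof of Theorem \ref{th:2}}

\subsubsection*{B.1 Preliminary notations}

Let $\beta=1-\frac1C$ and
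\[
z=e-h\beta S,\qquad Q=\sum_c\|u_c\|^2,\qquad D=E_k\|d\|^2,\qquad a=\ip ge .
\]
Adding $A2)$ for the pairs $(W^k,W^*)$ and $(W^*,W^k)$ gives $a\ge\mu\|e\|^2$. The Cauchy--Schwarz inequality gives $\|z-e\|^2\le h^2\|S\|^2\le Ch^2Q$. We also use Young's inequality
\begin{equation}\label{eq:young}
\|x+y\|^2\le(1+t)\|x\|^2+(1+\tfrac1t)\|y\|^2\qquad(t>0).
\end{equation}

Let $v=d-u_j+S/C$ be the SAGA direction. Since $E_ku_j=S/C$, we have $E_kv=E_kd=g$. By \eqref{eq:step},
\begin{equation}\label{eq:key}
S^+=\beta S+v,\qquad z^+=e-hS^+=z-hv .
\end{equation}

\subsubsection*{B.2 Important lemma}

\begin{lemma}\label{lem:1}
For all $h>0$ and $t>0$,
\begin{align}
E_kQ^+&=Q-Q/C+D,\label{eq:Q}\\
D&\le(1+t)La+(1+\tfrac1t)\sw^2,\label{eq:D}\\
E_k\|z^+\|^2&\le\|z\|^2-2ha+h^2(CD+Q).\label{eq:z}
\end{align}
\end{lemma}

\begin{proof}
Equation \eqref{eq:Q} is the expectation of $Q^+=Q-\|u_j\|^2+\|d\|^2$.

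Applying \eqref{eq:coco} to $J_B$ gives $E_k\|\eta\|^2\le LE_k\ip\eta e=La$. Then \eqref{eq:D} follows from $d=\eta+\xi$ and \eqref{eq:young}.

For \eqref{eq:z}, expand $\|z-hv\|^2$ and use $E_kv=E_kd=g$:
\begin{align*}
E_k\|z^+\|^2-\|z\|^2+2ha
&=h^2E_k\big[2\beta\ip dS+\|d-(u_j-S/C)\|^2\big]\\
&=h^2E_k\big[\|d\|^2+2\ip d{S-u_j}+\|u_j-S/C\|^2\big].
\end{align*}
The middle term satisfies
\[
2\ip d{S-u_j}=\sum_{c\ne j}2\ip d{u_c}\le(C-1)\|d\|^2+Q-\|u_j\|^2 .
\]
The mean of the last term is the variance of $u_j$, which is at most $E_k\|u_j\|^2$. Adding these bounds gives \eqref{eq:z}.
\end{proof}

\subsubsection*{B.3 The main proof}

\begin{proof}
Let $h=\frac1{2CL}$ and $\delta=\frac\mu{8CL}$, so that $\delta=\frac{h\mu}4\le\frac1{8C}$. Define
\[
\ell=\|z\|^2+\tfrac32Ch^2Q .
\]

\noindent\textbf{Step 1: $\ell$ contracts, up to the noise.}
Use Lemma \ref{lem:1} with $t=\frac15$. Since $3Ch^2L=\frac32h$ and $a\ge\mu\|e\|^2$,
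\begin{align*}
E_k\ell^+&\le\ell-2ha-\tfrac12h^2Q+\tfrac52Ch^2D\\
&\le\ell-\tfrac12\big(h\mu\|e\|^2+h^2Q\big)+15Ch^2\sw^2 .
\end{align*}
Also $\|z\|^2\le2\|e\|^2+2Ch^2Q$, so
\[
\delta\ell\le2\delta\|e\|^2+\tfrac72\delta Ch^2Q\le\tfrac12\big(h\mu\|e\|^2+h^2Q\big).
\]
Therefore $E_k\ell^+\le(1-\delta)\ell+15Ch^2\sw^2$. Take full expectations and iterate. As $15Ch^2/\delta=30/(\mu L)$, we obtain
\begin{equation}\label{eq:ell}
E\ell^k\le(1-\delta)^k\ell^0+\frac{30\,\sw^2}{\mu L}.
\end{equation}

\noindent\textbf{Step 2: $\ell$ dominates the error.}
By \eqref{eq:young} with $t=\frac23$,
\[
\|e\|^2\le\tfrac53\|z\|^2+\tfrac52Ch^2Q=\tfrac53\ell .
\]
Finally, $S^0=0$ and $Q^0=C\sbt^2$, so $\ell^0=\|W^0-W^*\|^2+\frac{3\sbt^2}{8L^2}$. Multiplying \eqref{eq:ell} by $\frac53$ proves the theorem.
\end{proof}

\subsection*{C Proof of Theorem \ref{th:3}}

We keep the notation of A.1 and B.1. Put $W^{-1}=W^0$, so that $e^{k-1}=e+\frac hCS$ for every $k\ge0$.

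\subsubsection*{C.1 Larger steps}

\begin{proof}[Proof of (a)]
Let $\Delta_k=J(W^k)-J(W^*)$ and $q=4h(C-1)$. Define
\[
V=\|z\|^2+h^2\|S\|^2+5h^2Q+(q+\tfrac h2)\Delta_{k-1}.
\]
Squaring the two identities in \eqref{eq:key} gives
\[
\begin{split}
E_k\big[\|z^+\|^2+h^2\|S^+\|^2\big]={}&\|z\|^2+h^2\beta^2\|S\|^2-2ha\\
&+4h^2\beta\ip gS+2h^2E_k\|v\|^2 .
\end{split}
\]
By convexity, $4h^2\beta\ip gS=q\ip g{W^{k-1}-W^k}\le q(\Delta_{k-1}-\Delta_k)$. The variance of $u_j$ is at most $Q/C$, so $E_k\|v\|^2\le2D+2Q/C$. Together with \eqref{eq:Q}, these yield
\[
\begin{split}
E_kV^+\le{}&V-(1-\beta^2)h^2\|S\|^2-\tfrac{h^2}CQ-\tfrac h2\Delta_{k-1}\\
&+\big[-2ha+\tfrac h2\Delta_k+9h^2D\big].
\end{split}
\]
By $A2)$, $\Delta_k\le a-\frac\mu2\|e\|^2$. By \eqref{eq:D} with $t=\frac19$ and $hL\le\frac1{16}$, we have $9h^2D\le\frac58ha+90h^2\sw^2$. So the bracket is at most
\[
-\tfrac78ha-\tfrac14h\mu\|e\|^2+90h^2\sw^2\le-\tfrac98h\mu\|e\|^2+90h^2\sw^2 .
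\]
On the other hand, \eqref{eq:young} gives $\|z\|^2\le\frac98\|e\|^2+9h^2\|S\|^2$. Since $q+\frac h2\le4Ch$, it follows that
\[
\delta V\le\tfrac98h\mu\|e\|^2+\tfrac5{4C}h^2\|S\|^2+\tfrac5{8C}h^2Q+\tfrac h2\Delta_{k-1}.
\]
As $C\ge2$, we have $1-\beta^2\ge\frac3{2C}$. Comparing the terms gives
\[
E_kV^+\le(1-\delta)V+90h^2\sw^2 .
\]
Iterate this, and use $V^0\le K_1$ and $\|e\|^2\le2\|z\|^2+2h^2\|S\|^2\le2V$.
\end{proof}

\subsubsection*{C.2 The size of the floor}

\begin{proof}[Proof of (b)]
For $C\le7$ the upper bound follows from Theorem \ref{th:2}. For $C\ge8$, part (a) applies with $\delta\ge h\mu/4$, and then $180h^2/\delta\le360/(C\mu L)$.

In the scalar example $W^*=0$ and $g=\eta=\mu e$. Given $j$ and the earlier draws, $v$ is a constant plus $\xi$, so $E_kv^2\ge\sw^2$. From \eqref{eq:key} and $e^{k-1}=e+\frac hCS$ we get
\begin{align*}
E_k(z^+)^2-z^2&=-2h\mu e^2+h^2\big(E_k(S^+)^2-\beta^2S^2\big),\\
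E_k(S^+)^2-\beta^2S^2&\ge2\beta\mu\,eS+\sw^2,\\
(e^{k-1})^2-e^2&=\tfrac{2h}CeS+\tfrac{h^2}{C^2}S^2 .
\end{align*}
Here the exponent $2$ denotes a square. By \eqref{eq:ell}, the second moments of $z$, $e$ and $S$ are bounded in $k$. Take expectations and average over $0\le k<T$. Let $T\to\infty$ along a subsequence on which the averages of $E[e^2]$, $E[S^2]$ and $E[eS]$ converge, to $X$, $Y$ and $Z$ respectively. The telescoping terms vanish, which leaves
\[
2\mu X=h(1-\beta^2)Y,\qquad(1-\beta^2)Y\ge2\beta\mu Z+\sw^2,\qquad Z=-\tfrac h{2C}Y .
\]
Since $\beta\mu h/C\le1/C\le1-\beta^2$, the last two relations give $2(1-\beta^2)Y\ge\sw^2$. Hence
\[
\limsup_{k\to\infty}E|W^k-W^*|^2\ge X\ge\frac{h\sw^2}{4\mu}=\frac{\sw^2}{8C\mu L}.\qedhere
\]
\end{proof}

\end{document}
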